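# Identifiability and Convergence Rates in Location-Scale Regression with an Unobserved and Dependent Truncation Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $Y=m(X)+\sigma(X)\epsilon$ when $(X,Y)$ is recorded only if $Y\ge T$, and the threshold $T=\mu(X)+\tau(X)\eta$ is never recorded. The pair $(\epsilon,\eta)$ is independent of $X$. Its joint law, the four smooth functions and the law of $X$ are unknown. We assume that there are $d\ge2$ continuous covariates and that $x\mapsto(\sigma/\tau,(m-\mu)/\tau)$ has rank two. Among models with positive real analytic error laws, we prove that the truncated data determine the untruncated law of $(X,Y)$ and the truncation probability, whatever the dependence between $\epsilon$ and $\eta$, unless $\epsilon$ is normal or Student. Both exceptions occur. For twice continuously differentiable laws satisfying an explicit linear independence condition, the normalized pair $(m,\sigma)$ is determined up to one scalar, whose exact range we find. Under uniform versions of these conditions, and given one linear restriction that fixes the scalar, we estimate $\beta$-Hölder functions $m$ and $\sigma$, $\beta>1$, at the minimax rate $n^{-\beta/(2\beta+d)}$ of complete data, provided the error law has smoothness at least $\max(2,2\beta/d)$.

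*Keywords:* dependent truncation; identifiability; Korn inequality; location-scale regression; minimax rate; unobserved threshold.

## 1. Introduction

When the spread of a response changes with the covariates, a standard description is the location-scale model

$$Y=m(X)+\sigma(X)\epsilon, \tag{1}$$

with $\epsilon$ independent of $X$. Van Keilegom and Akritas (1999) showed that this structure can restore information lost to censoring. Under left truncation, a unit enters the sample only when $Y\ge T$ (Woodroofe 1985). Ould-Saïd and Lemdani (2006) estimated the regression function from such data. Aliouche, Sadki, and Benseradj (2026) treated both functions in (1), through conditional L-functionals. Both papers require $T$ to be recorded and independent of $(X,Y)$.

Aliouche *et al.* close by asking about dependence between $Y$ and $T$ given $X$, and about covariates of higher dimension. Their application raises a further difficulty. Weak sonar signals are lost in background noise, but the detection threshold is not in the data and has to be postulated. The natural question is whether (1) can be recovered when the threshold is unobserved, varies with $X$, and depends on the error in an unknown way.

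Earlier answers restrict the problem in one of four ways.

- *The threshold is known or recorded.* Chen (2010) and Chen, Lu, Zhou, and Zhou (2018) identify nonparametric regressions truncated at a known constant, the latter with heteroscedasticity. Chaieb, Rivest, and Abdous (2006) allow a recorded $T$ to depend on $Y$ through a parametric copula.
- *Selection depends on $Y$ alone.* Zhang *et al.* (2016) study this case for additive noise. Kouridakis *et al.* (2026) treat linear regression with normal errors.
- *The model is linear, or has excluded covariates.* Unobserved dependent thresholds go back to the reservation wages of Gronau (1974). Bloom and Killingsworth (1985) assume linearity and joint normality. Ichimura and Lee (1991) use linear indices, and Heckman and Honoré (1990) use excluded covariates with large support.
- *The covariates of the lost units are observed.* This is the setting of Das, Newey, and Vella (2003). It is also that of the results without exclusion restrictions of D'Haultfœuille and Maurel (2013), Honoré and Hu (2020), Pan and Zhang (2024) and Kim and Lee (2025).

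We impose none of these restrictions. We let the threshold follow its own location-scale model,

$$T=\mu(X)+\tau(X)\eta, \tag{2}$$

with $(\epsilon,\eta)$ independent of $X$, and we require $x\mapsto(\sigma/\tau,(m-\mu)/\tau)$ to have rank two. This calls for heteroscedasticity and at least two continuous covariates. The two questions of Aliouche *et al.* are thus linked: the second covariate is what makes unknown dependence tractable.

Theorem 1 gives a complete answer within the class of positive analytic error laws. The density of $\epsilon$ guarantees identification of the untruncated population if and only if it is neither normal nor Student. Theorem 2 replaces analyticity by a linear independence condition and shows that at most one scalar is then lost. Theorem 3 shows that, once this scalar is fixed and under uniform smoothness and nondegeneracy bounds, the complete-data rate is attainable.

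Section 2 sets out the model and the estimators. Section 3 contains the assumptions and results, Section 4 the proofs, and Section 5 a discussion.

## 2. Model and estimators

Let $X$ have a positive density $v$ on a bounded connected open set $\mathcal X\subset\mathbb R^d$, and let $\epsilon$ have density $f$. We observe $n$ iid pairs $(X_i,Y_i)$ from the law of $(X,Y)$ given $Y\ge T$. The probability $\alpha=\mathbb P(Y\ge T)$ is unknown. The law of $(\epsilon,\eta)$ is described by

$$H(u,t)=f(u)\,\mathbb P(\eta\le t\mid\epsilon=u).$$

For almost every $u$, the function $H(u,\cdot)$ is nondecreasing, with limits $0$ and $f(u)$. Put $\varphi=\log H$ and

$$u(x,y)=\frac{y-m(x)}{\sigma(x)},\qquad t(x,y)=\frac{y-\mu(x)}{\tau(x)},\qquad P=(u,t).$$

The density of an observed pair is

$$f^\star(x,y)=\frac{v(x)}{\alpha\,\sigma(x)}\,H(P(x,y)). \tag{3}$$

For fixed $x$, the point $P(x,y)$ moves along the line

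$$t=b(x)+a(x)u,\qquad a=\sigma/\tau,\qquad b=(m-\mu)/\tau. \tag{4}$$

So each covariate value shows the same surface $H$ along an unknown line, up to an unknown factor.

The location and scale of $\epsilon$ and $\eta$ are conventions. We fix a closed cube $\Omega\subset\mathcal X$ and normalize them by

$$\frac1{|\Omega|}\int_\Omega u(x,y)\,dx=\frac1{|\Omega|}\int_\Omega t(x,y)\,dx=y. \tag{5}$$

Examples will be written before normalization. For $s\in\mathbb R$, set $u_s=(1-s)u+st$. Where its slope in $y$ is positive, $u_s=(y-m_s)/\sigma_s$ with

$$\frac1{\sigma_s}=\frac{1-s}{\sigma}+\frac s\tau,\qquad \frac{m_s}{\sigma_s}=(1-s)\frac m\sigma+s\frac\mu\tau. \tag{6}$$

Fix an open interval $I$, possibly $\mathbb R$. Two models are *equivalent on $I$* if they give $(X,Y)$ the same law conditionally on $\{Y\ge T,\ Y\in I\}$. A tilde marks the second model.

For estimation we take $I$ bounded. The conditional density of an observed response in $I$ is

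$$q(y|x)=H(P(x,y))\Big/\int_IH(P(x,y'))\,dy',$$

which involves neither $v$ nor $\alpha$. Given a class of models and $\delta_n>0$, choose within the class a smallest $\delta_n$-net for the uniform distance on $(m,\mu,\log\sigma,\log\tau,\varphi|_K)$. The class, $\delta_n$ and the square $K$ are specified in Section 3.3. The estimators $\hat m,\hat\sigma,\hat\mu,\hat\tau$ come from the element of the net that maximizes

$$\sum_{i:\,Y_i\in I}\log q(Y_i|X_i). \tag{7}$$

They define $\hat u$, $\hat t$ and $\hat u_s$.

## 3. Assumptions and main results

Every model, including every competing model, is taken to satisfy (5) and (A1). The other assumptions are imposed only where stated.

**(A1)** The functions $m,\mu,\log\sigma,\log\tau$ are bounded and $\mathcal C^1$. The function $H$ is positive and $\mathcal C^2$ on an open set containing $R=P(\mathcal X\times I)$.

**(A2)** The derivative of $(a,b):\mathcal X\to\mathbb R^2$ has rank two at every $x$.

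**(A3)** For every $x$, the following eight functions of $y$ are linearly independent on $I$:
$$1,\quad y,\quad y^j\varphi_u(P(x,y)),\quad y^j\varphi_t(P(x,y)),\qquad j=0,1,2.$$

**(A4)** The functions $f$ and $H$ are positive and real analytic on $\mathbb R$ and $\mathbb R^2$, respectively.

**Remark 1.** Assumption (A2) makes the lines (4) fill an open set of lines, which may be arbitrarily small. When $T$ is independent of $X$, it says that $\nabla m$ and $\nabla\sigma$ are linearly independent. All four assumptions are invariant under changes of location and scale of $\epsilon$ and $\eta$.

### 3.1. Examples

1. **Copula models.** Assumption (A4) holds for any two positive analytic marginal densities joined by a nonsingular Gaussian or Student copula, a Frank or Gumbel copula, or a Clayton copula with positive parameter.

2. **Independent logistic errors.** Here $\varphi_u=-\tanh(u/2)$ and $\varphi_t=(1+e^t)^{-1}$. On a line with $b\ne0$, these functions have disjoint infinite sets of complex poles. Hence (A3) holds wherever $b\ne0$.

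3. **Dependent errors.** Let $\epsilon$ be logistic, and let $\eta-\rho\epsilon$ be standard normal and independent of $\epsilon$. Then $H=f(u)\Phi(t-\rho u)$. Suppose $a\ne\rho$, and follow the line (4) in the direction in which $t-\rho u\to+\infty$. Then $|\tanh(u/2)|$ approaches $1$ at an exponential rate, while $(\Phi'/\Phi)(t-\rho u)$ vanishes at a Gaussian rate. No nontrivial combination of these two functions and $1$ with polynomial coefficients can vanish, so (A3) holds.

### 3.2. Identification

By a Student density we mean, up to location and scale, one proportional to $(1+u^2)^{-\nu}$ with $\nu>1/2$.

**Theorem 1.**

*(a) Suppose that a model satisfies (A2) and (A4), and that $f$ is neither normal nor Student. Then every model that satisfies (A4) and is equivalent to it on some interval has*
$$\tilde m=m,\qquad\tilde\sigma=\sigma,\qquad\tilde f=f,\qquad\tilde v=v,\qquad\tilde\alpha=\alpha,$$
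*and the same selection probability $\mathbb P(Y\ge T\mid X,Y)$.*

*(b) Let $d\ge2$, and let $f$ be any normal or Student density. There are two models satisfying (A2) and (A4), with error density $f$ up to location and scale, that are equivalent on $\mathbb R$, although $Y$ is independent of $X$ in one and not in the other.*

In case (a), every conditional L-functional of the untruncated response is therefore identified. Analyticity has been used to extrapolate in selection models by Arellano and Bonhomme (2017). The next theorem shows that here, under (A3), it is needed for only one scalar in $(m,\sigma)$.

**Theorem 2.** *Suppose that a model satisfies (A2) and (A3).*

*(a) Every model equivalent to it on $I$ has $(\tilde m,\tilde\sigma)=(m_s,\sigma_s)$ for some $s\in\mathbb R$.*

*(b) If $I=\mathbb R$, the values of $s$ that occur form exactly the interval*
$$S=\Big\{s:\ \inf_{\mathcal X}\Big(\frac{1-s}\sigma+\frac s\tau\Big)>0\ \text{ and }\ \varphi_t\ge s(\varphi_u+\varphi_t)\text{ on }R\Big\}.$$

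*(c) Let $I=\mathbb R$, and suppose that for at least one $x_0\in\mathcal X$,*
$$\mathbb P(Y\ge T\mid X=x_0,Y=y)\to1\quad\text{as }y\to\infty. \tag{8}$$
*Then $\min S=0$, and $(m,\sigma)$ is identified among the models that have property (8).*

**Remark 2.** Condition (8) holds whenever $T$ and $Y$ are independent given $X$. Conditions of this type are due to D'Haultfœuille and Maurel (2013). Honoré and Hu (2020) also obtain a one-dimensional identified set, for the coefficients of a linear selection model.

Some condition like (A2) is needed: if the lines form a one-parameter family, whole functions are lost.

**Proposition 1.** *Let $I$ be bounded, and let $H$ be positive and $\mathcal C^2$ on $\mathbb R^2$. Suppose that $a=\bar a(z)$ and $b=\bar b(z)$, where $z:\mathcal X\to(0,1)$ is $\mathcal C^1$ and $\bar a,\bar b\in\mathcal C^2[0,1]$. For all $g_0,g_1\in\mathcal C^2[0,1]$ with $g_1>0$, some model equivalent on $I$ has, before normalization,*
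$$\tilde m=m+\sigma g_0(z),\qquad\tilde\sigma=\sigma g_1(z).$$

This covers smooth models with one covariate, and models with constant $\sigma$ and $\tau$ in any dimension.

### 3.3. Convergence rates

Let $\mathcal X=(0,1)^d$ with $d\ge2$, and let $I$ be bounded. Fix $\beta>1$, $\gamma\ge2$, $M>1$ and a closed square $K\subset\mathbb R^2$. Let $\mathcal P$ be the class of models satisfying (M1) and (M2), and let $\mathcal P_\Lambda$ be the subclass that also satisfies (M3).

**(M1)** The $\mathcal C^\beta$ Hölder norms of $m,\mu,\log\sigma,\log\tau$ and the $\mathcal C^\gamma(K)$ norm of $\varphi$ are at most $M$. The interior of $K$ contains the closure of $R$, and $v\ge1/M$.

**(M2)** At every $x$, the second singular value of the derivative of $(a,b)$ is at least $1/M$. So is the smallest eigenvalue of the $L^2(I)$ Gram matrix of the functions in (A3).

**(M3)** $\Lambda(u)=\lambda_0$ and $|\Lambda(t-u)|\ge1/M$, for a known number $\lambda_0$ and a known bounded linear functional $\Lambda$ on $L^2(\Omega\times I)$.

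Assumption (M3) supplies the missing scalar. For instance, it may state that $m/\sigma$ has the same average over two given regions while $\mu/\tau$ does not. Set
$$\delta_n=\max\{n^{-\beta/(2\beta+d)},\,n^{-\gamma/(2\gamma+2)}\}.$$

**Theorem 3.** *There are positive constants $C$ and $c$, not depending on $n$, such that the following hold.*

*(a) The estimator (7) over $\mathcal P$ satisfies*
$$\sup_{\mathcal P}\mathbf E\inf_s\|\hat u_s-u\|^2_{L^2(\Omega\times I)}\le C\delta_n^2.$$

*(b) The estimator (7) over $\mathcal P_\Lambda$ satisfies*
$$\sup_{\mathcal P_\Lambda}\mathbf E\big\{\|\hat m-m\|^2_{L^2(\Omega)}+\|\hat\sigma-\sigma\|^2_{L^2(\Omega)}\big\}\le C\delta_n^2.$$

*(c) Suppose that $\mathcal P_\Lambda$ contains a model that meets (M1) and (M2) with a constant smaller than $M$, and has $H>0$ and $\varphi_u$ bounded on $\mathbb R^2$, as in Example 2. Then, for large $n$, the maximal risk in (b) is at least $c\,n^{-2\beta/(2\beta+d)}$ for every estimator.*

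Thus, for $\gamma\ge2\beta/d$, the minimax rate over such a class is that of regression with complete data.

### 3.4. A threshold independent of the covariates as a special case

Suppose it is known that $T$ is independent of $X$, although it may depend on $\epsilon$. Then $t=y$ in all models. Within this submodel, Theorem 2(a) and Theorem 3(a),(b) remain true when the three functions $y^j\varphi_t$ are deleted from (A3) and (M2), because their coefficients vanish identically in the proofs. For standard bivariate normal errors with correlation $\rho\ne0$, this weaker condition holds wherever $a\ne\rho$, since $\Phi'/\Phi$ is not rational.

## 4. Proofs

### 4.1. Two lemmas

By (3) and continuity, equivalent models satisfy

$$\tilde\varphi(\tilde P(x,y))-\varphi(P(x,y))=k(x)\quad\text{on }\mathcal X\times I, \tag{9}$$

with $k$ of class $\mathcal C^1$. Conversely, if (9) holds with $k$ bounded, then the choice $\tilde v\propto v e^{-k}\tilde\sigma/\sigma$ makes the models equivalent.

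Near a point at which (A2) holds, complete $(a,b)$ to $\mathcal C^1$ coordinates $(a,b,z)$, $z\in\mathbb R^{d-2}$, ranging over a ball. Use $u$ as the last coordinate in place of $y$. The vector fields

$$V_0=\partial_a-u\,\partial_b,\qquad V_j=\partial_{z_j}\quad(1\le j\le d-2)$$

annihilate $u$ and $t=b+au$, and hence $\varphi(P)$. We write $V$ for any one of them, and $\tilde V$ for their counterparts in the second model. For $w=w_0(x)+w_1(x)u$,

$$V_0w=\partial_aw_0+(\partial_aw_1-\partial_bw_0)u-(\partial_bw_1)u^2,\qquad V_jw=\partial_{z_j}w_0+(\partial_{z_j}w_1)u. \tag{10}$$

Let $\mathcal Dw$ be the vector of all the coefficients in (10). Every second distributional derivative of $w_0$ or $w_1$ is a combination of first derivatives of $\mathcal Dw$. The only cases that are not immediate are
$$\partial_b^2w_0=\partial_a(\partial_bw_1)-\partial_b(\partial_aw_1-\partial_bw_0),\qquad \partial_a^2w_1=\partial_a(\partial_aw_1-\partial_bw_0)+\partial_b(\partial_aw_0).$$
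So $\mathcal Dw=0$ forces $w_0$ and $w_1$ to be affine, and then $w_0=c_0+c_2b$ and $w_1=c_1+c_2a$. That is,

$$\mathcal Dw=0\iff w\in\operatorname{span}\{1,u,t\}. \tag{11}$$

A *relation* at $x$ is a nonzero triple $(c_1,c_2,c_0)$ of polynomials in $y$, of degrees at most $(2,2,1)$, such that $c_1\varphi_u(P)+c_2\varphi_t(P)=c_0$ on $I$. Assumption (A3) says that there are no relations. Two equivalent models are *affinely related near $x$* if, near $x$, the function $k$ is constant and $\tilde P=A\circ P$ for an invertible affine map $A$.

**Lemma 1.** *Let two models be equivalent, and let the first satisfy (A2) at $x$.*

*(i) If the first has no relation at $x$ with $c_1$ and $c_2$ affine, then the second satisfies (A2) at $x$.*

*(ii) If the first satisfies (A3) at $x$, then the models are affinely related near $x$.*

*Proof.* (i) Let $\xi\in\mathbb R^d$ satisfy $\partial_\xi\tilde a=\partial_\xi\tilde b=0$ at $x$. In the coordinates $(x,y)$, the field $W=\partial_\xi+(\partial_\xi\tilde m+\tilde u\,\partial_\xi\tilde\sigma)\partial_y$ annihilates $\tilde u$ and $\tilde t$ at $x$. By (9),
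$$(Wu)\varphi_u+(Wt)\varphi_t=-\partial_\xi k.$$
The coefficients $Wu$ and $Wt$ are affine in $y$, so they vanish. By (4), $\partial_\xi a=\partial_\xi b=0$. Hence the kernel of the derivative of $(\tilde a,\tilde b)$ has dimension at most $d-2$.

(ii) Both assumptions persist near $x$, and by (i) the fields $\tilde V$ are defined there. Applying them to (9) gives

$$(\tilde Vu)\varphi_u+(\tilde Vt)\varphi_t=-\tilde Vk. \tag{12}$$

By (10), the triple $(\tilde Vu,\tilde Vt,-\tilde Vk)$ has degrees at most $(2,2,1)$, so it is zero. Thus $k$ is constant, and (11) gives $u,t\in\operatorname{span}\{1,\tilde u,\tilde t\}$. The resulting affine map is invertible, because (A2) makes $1,u,t$ linearly independent. □

Under (A4), a relation extends from $I$ to $\mathbb R$, so its existence depends only on the line. We say that a property holds on *generic lines* if it holds on a dense open set of pairs $(a,b)$. The next lemma shows that (A3) can fail on an open set of lines only if $f$ solves Pearson's equation. The differentiation in its second step is borrowed from the proof of the Grauert–Mülich theorem (see Okonek, Schneider, and Spindler 1980).

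**Lemma 2.** *Under (A4), one of the following holds.*

*(i) There is no relation on generic lines.*

*(ii) There are real polynomials $Q_1(u)$, $Q_2(u,t)$ and $L(u)\not\equiv0$, of degrees at most $(2,2,1)$, such that*
$$Q_1\varphi_u+Q_2\varphi_t=L\ \text{ on }\mathbb R^2,\qquad f'/f=L/Q_1.$$
*Either $Q_1$ is constant and $f$ is normal, or $Q_1$ is quadratic without real zeros. On generic lines, every relation is a constant multiple of $(Q_1,Q_2,L)$.*

*Proof.* Parametrize all lines, vertical ones included, as $p_0+yp_1$. The Gram determinants used below, taken over $y\in[0,1]$, are analytic in $(p_0,p_1)$. Each therefore vanishes on all lines or is nonzero on generic lines. Suppose that (i) fails. Then every line carries a relation.

*Step 1: $\varphi_t$ is not rational of low degree on generic lines.* For almost every $u$, the function $\varphi(u,\cdot)$ increases from $-\infty$ to a finite limit. So $\varphi_t(u,\cdot)$ is integrable at $+\infty$ but not at $-\infty$, and cannot be rational. The Gram determinant of $y^j$ and $y^j\varphi_t$, $0\le j\le5$, is thus nonzero on some vertical line. Hence on generic lines $\varphi_t$ is not a ratio of polynomials of degree at most five.

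*Step 2: a global relation.* On an open set of $(a,b)$ where the Gram matrix of (A3) has constant rank, choose a relation $c(a,b;u)$ that is analytic in $(a,b)$. Applying $V_0$ to $c\cdot(\varphi_u,\varphi_t,-1)=0$ gives $(V_0c)\cdot(\varphi_u,\varphi_t,-1)=0$. The cross product $c\times V_0c$ is then parallel to $(\varphi_u,\varphi_t,-1)$ and has degree at most five in $u$. By Step 1, it is zero.

Near a point where one component of $c$ is nonzero, let $g$ be the ratio of another component to it. Then $V_0g=0$, so $g$ is an analytic function of $(u,t)$ alone. It is rational of degree at most two along the lines of two different slopes. Take these directions as the axes of affine coordinates $(r,r')$.

A classical argument (see Palais 1978) now shows that $g$ is rational. Consider the vectors $(g,rg,r^2g,1,r,r^2)(r,\cdot)$, indexed by $r$, with entries in the field $\mathbb R(r')$. Any six of them have zero determinant, because $g$ is rational of degree at most two in $r$ for each $r'$. So they all lie in one hyperplane over $\mathbb R(r')$, whose equation expresses $g$ as a rational function.

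Consequently $c$ is proportional to a triple $(Q_1,Q_2,L)$ of polynomials in $(u,t)$ with no common factor. The identity $Q_1\varphi_u+Q_2\varphi_t=L$ holds on an open set, and hence on $\mathbb R^2$. On generic lines, the three polynomials keep their degrees and have no common complex zero. There $c$ is a polynomial multiple of the triple, whose degrees are therefore at most $(2,2,1)$.

*Step 3: the form of the relation.* Write
$$Q_1=A_0(u)+A_1(u)t+A_2t^2,\quad Q_2=B_0(u)+B_1(u)t+B_2t^2,\quad L=L_0(u)+L_1t.$$
For every test function $\omega$,

$$\int Q_2\,\omega\,H_t\,du=\int\{L\omega+\partial_u(Q_1\omega)\}H\,du. \tag{13}$$

Since $H_t\ge0$ and $\iint H_t=1$, there are $t_n\to\infty$ with $t_n\int H_t(u,t_n)\,du\to0$. Also $H(\cdot,t_n)\to f$ in $L^1$. Dividing (13) by $t_n^2$ and passing to the limit gives $A_2f'=0$, so $A_2=0$. Dividing by $t_n$ then gives $A_1f'=L_1f$.

If $A_1$ were a nonzero constant, $f$ would be an exponential function on $\mathbb R$. If $A_1$ had degree one, its zero would give $L_1=0$, and $f$ would be constant. Neither is a density. So $A_1=0$ and $L_1=0$, which means that $Q_1$ and $L$ depend only on $u$. By Step 1, $Q_1\not\equiv0$.

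Along solutions of $dt/du=Q_2/Q_1$ we have $d\varphi/du=L/Q_1$. In terms of $r=1/t$, these solutions obey
$$dr/du=-(B_2+B_1r+B_0r^2)/Q_1.$$
Suppose $B_2\ne0$, and fix $u_0$ with $Q_1(u_0)\ne0$. The right side is bounded away from zero near $(u_0,0)$. For small $\delta$, every point with $|u-u_0|<\delta$ and $-\delta<r<0$ is thus joined to the level $r=-\delta$ by a solution along which $u$ stays near $u_0$. Then $\varphi(u,t)$ stays bounded as $t\to-\infty$, contradicting $H(u,-\infty)=0$. Hence $B_2=0$, and the limit of (13) along $t_n$ gives $Q_1f'=Lf$.

As $f$ is not constant, $L\not\equiv0$. A real zero of $Q_1$ would be a zero of $L$. Cancelling it would give an equation of the form $A_1f'=L_1f$ with $A_1\not\equiv0$ affine, which was just excluded. So $Q_1$ is constant, in which case $\deg L=1$ and $f$ is normal, or $Q_1$ is quadratic without real zeros.

Finally, on generic lines the cross product of any relation with $(Q_1,Q_2,L)$ vanishes, by Step 1. The factor of proportionality is a polynomial because $Q_1$ and $L$ are coprime. It is constant because $\deg Q_1=2$ or $\deg L=1$. □

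### 4.2. Identification

**Proof of Theorem 1(a).**

*Step 1: the models are affinely related near each point of a dense set.* By (A2), generic lines correspond to a dense open set of $x$. If $H$ is in case (i) of Lemma 2, the claim follows from Lemma 1(ii).

Otherwise $Q_1$ is quadratic, since $f$ is not normal. For this step, change the location and scale of $\epsilon$ so that $Q_1=1+u^2$. Then
$$\log f(u)=2\operatorname{Re}\{c\log(u-i)\}+\text{const},\qquad c=L(i)/(2i),$$
and $c$ is not real, since $f$ is not Student.

On generic lines no relation has $c_1$ affine. By Lemma 1(i), the second model satisfies (A2) on a dense open set. If $\tilde H$ is in case (i) of Lemma 2, apply Lemma 1(ii) with the roles exchanged. We may therefore assume that both models are in case (ii), and work near a point at which both lines are generic. By (12) and its counterpart,

$$\tilde V(u,t,-k)=\kappa\,(Q_1,Q_2,L),\qquad V(\tilde u,\tilde t,k)=\tilde\kappa\,(\tilde Q_1,\tilde Q_2,\tilde L), \tag{14}$$

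where $\kappa$ and $\tilde\kappa$ are continuous functions of $x$, one for each field. By (11), it suffices to show that all the $\kappa$ vanish or that all the $\tilde\kappa$ vanish.

For the rest of this step, write $a,b,w$ for $\tilde a,\tilde b,\tilde u$. Put $P=p_0(x)+wp_1(x)$, so that (9) reads
$$\varphi(p_0+wp_1)+k=\tilde\varphi(w,b+aw).$$
The derivatives of the left side with respect to $(p_0,p_1,k)$ are $\varphi_u,\varphi_t,w\varphi_u,w\varphi_t,1$, which are linearly independent. Evaluating at five suitable values of $w$ and using the inverse function theorem shows that $(p_0,p_1,k)$ is locally an analytic function of $(a,b)$.

Define $\zeta=\zeta_1+i\zeta_2$, with $\zeta_2>0$, by $u=(w-\zeta_1)/\zeta_2$. By (14), $\tilde V_0$ annihilates
$$\log f(u)+k=2\operatorname{Re}\{c\log(w-\zeta)\}+h(a,b),$$
where $h$ is real and analytic. Explicitly,
$$-2\operatorname{Re}\Big\{c\,\frac{\zeta_a-w\zeta_b}{w-\zeta}\Big\}+h_a-wh_b=0.$$
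This rational function of $w$ can have no pole at $\zeta$, so

$$\zeta_a=\zeta\zeta_b. \tag{15}$$

What remains is $h_b=0$ and $2\operatorname{Re}(c\zeta_b)=-h_a$. Hence $c\zeta_{bb}=i\theta$ for a real function $\theta$.

Differentiating (15) twice in $b$ gives $\theta_a=3\zeta_b\theta+\zeta\theta_b$. Where $\theta\ne0$, put $N=\log|\theta|+3\log\zeta_2$. The imaginary part of the last equation is $N_b=0$. Its real part, together with the imaginary part of (15), gives $N_a=6\,\partial_b\zeta_1$. Therefore $\partial_b^2\zeta_1=0$. Both $\zeta_{bb}$ and $c\zeta_{bb}$ are then nonzero and purely imaginary, which is impossible as $c$ is not real. So $\zeta_{bb}\equiv0$.

Substituting $\zeta=g_0(a)+g_1(a)b$ into (15) gives $g_1'=g_1^2$ and $g_0'=g_0g_1$. Thus either $\zeta$ is constant, or $\zeta=(b-b_0)/(a_0-a)$ for complex constants $a_0,b_0$. In the latter case,

$$\ell(\tilde P):=\tilde t-b_0-a_0\tilde u=\lambda(x)(u-i),\qquad\lambda=(a-a_0)\zeta_2. \tag{16}$$

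If $a_0$ is real, then $\lambda=\operatorname{Im}b_0$ is a nonzero constant. In that case, and also when $\zeta$ is constant, $u$ is a fixed affine function of $\tilde P$. Then $\tilde Vu=0$, and all the $\kappa$ vanish.

If $a_0$ is not real, apply $V$ to (16) to get
$$\tilde\kappa\,(\tilde Q_2-a_0\tilde Q_1)(\tilde P)=(V\lambda)(u-i).$$
This is an identity between polynomials in $y$. Evaluate it where $u=i$, that is, at the point $\tilde P=(\zeta,b+a\zeta)$ of the complex line $\ell=0$. If $\tilde\kappa\ne0$ on an open set, then $\tilde Q_2-a_0\tilde Q_1$ vanishes at infinitely many points of this line, and so on all of it. The line has a real point, because $a_0$ is not real. Taking imaginary parts there gives a real zero of $\tilde Q_1$, contrary to Lemma 2. So all the $\tilde\kappa$ vanish.

*Step 2: conclusion.* On a neighbourhood where the models are affinely related, $P$ is an open map. So $\tilde H\circ A=e^kH$ on an open set, and hence on $\mathbb R^2$.

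The function $\tilde H$ is bounded away from zero on $\{0\}\times[0,\infty)$. So $H$ is bounded away from zero on the preimage of this half-line under $A$. Since $H(u,t)\le f(u)$ and $f$ is integrable, the preimage is vertical. Thus
$$A(u,t)=(c_0+c_1u,\ c_2+c_3u+c_4t),\qquad c_1=\sigma/\tilde\sigma>0.$$
Letting $t\to\infty$ rules out $c_4<0$ and gives $\tilde f(c_0+c_1u)=e^kf(u)$. So $\tilde\epsilon$ has the law of $c_0+c_1\epsilon$, and $e^k=1/c_1$.

The pair $(c_0,c_1)$ is thereby determined by $f$ and $\tilde f$, and is the same for all these neighbourhoods. By continuity, $\tilde u=c_0+c_1u$ and $e^k=1/c_1$ on all of $\mathcal X$. Now (5) gives $c_0=0$ and $c_1=1$. Hence $\tilde m=m$, $\tilde\sigma=\sigma$ and $\tilde f=f$. Also $\tilde H(\tilde P)=H(P)$ for $y\in I$, and by analyticity for all $y$. The selection probabilities $H(P)/f(u)$ therefore agree. Finally, (3) gives $\tilde v\propto v$, so $\tilde v=v$ and $\tilde\alpha=\alpha$. □

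**Proof of Theorem 1(b).** Choose a smooth map $(a,b)$ of rank two, with values in a compact subset of $\{a>0,\ a^2+4b<0\}$. In the first model take $u=y$ and $t=b+ay$, so that $Y$ is independent of $X$. Below, $\rho$ is a constant large enough for $\tilde t$ to have a slope in $y$ bounded below by a positive number.

*Normal errors.* We adapt the normal–logistic example of Miao, Ding, and Geng (2016). Let $f$ be standard normal, $G(t)=(1+e^{-t})^{-1}$ and $H=f(u)G(t)$. Put
$$\tilde u=u-a,\qquad\tilde t=\rho\tilde u-t,\qquad\tilde H(\tilde u,\tilde t)=f(\tilde u)G(\tilde t-\rho\tilde u).$$
Since $G(-t)=e^{-t}G(t)$, we get $\tilde H(\tilde P)=e^{-b-a^2/2}H(P)$.

*Student errors.* Let $f\propto(1+u^2)^{-\nu}$, and define
$$G(z)=\Big\{\frac{2\sin\psi}{3\sin(2\psi/3)}\Big\}^\nu,\qquad\psi=\operatorname{arccot}z\in(0,\pi).$$
This is a positive analytic distribution function; it increases because $\psi\cot\psi$ decreases on $(0,\pi)$. For $z<0$, replacing $z$ by $1/z$ replaces $\psi$ by $3\pi/2-\psi$. Hence $G(1/z)=|z|^\nu G(z)$. Let
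$$H(u,t)=f(u)\,G\Big(\frac{t-u^2}{1+u^2}\Big),\qquad\tilde H(u,t)=H(u,t-\rho u).$$
With $D=(-b-a^2/4)^{1/2}$, put
$$\tilde u=\frac{u-a/2}{D},\qquad\tilde t=\Big(\rho-\frac aD\Big)\tilde u-\frac{1+a^2/4}{D^2}.$$
The argument of $G$ in $H(P)$ is $z=-D^2(1+\tilde u^2)/(1+u^2)<0$, and its argument in $\tilde H(\tilde P)$ is $1/z$. Hence $\tilde H(\tilde P)=D^{2\nu}H(P)$.

In both cases (9) holds on $\mathcal X\times\mathbb R$ with $k$ bounded, and $\tilde m$ is not constant. The second model satisfies (A2), since $(a,b)\mapsto(\tilde a,\tilde b)$ has a nonzero Jacobian. Indeed, $(\tilde a,\tilde b)$ equals $(\rho-a,-b-a^2)$ in the first case, and in the second it determines $a/D$ and $1/D^2$ smoothly. □

**Proof of Theorem 2.**

(a) By Lemma 1(ii), the models are affinely related near every point. The map $A$ is locally unique because $P$ is open, so $A$ and $k$ are constant on the connected set $\mathcal X$. Averaging $\tilde u=c_0+c_1u+c_2t$ over $\Omega$ gives $c_0=0$ and $c_1+c_2=1$. The same applies to $\tilde t$. Thus $\tilde u=u_s$ and $\tilde t=u_{s'}$ with $s\ne s'$.

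(b) *Necessity.* The first condition in $S$ follows from (A1). Motion in the direction $e_s=(-s,1-s)$ leaves $u_s$ fixed and changes $u_{s'}$ at rate $s'-s$. Monotonicity of $\tilde H$ gives $(s'-s)\,e_s\cdot\nabla\varphi\ge0$ on $R$, where $e_s\cdot\nabla\varphi=\varphi_t-s(\varphi_u+\varphi_t)$.

It remains to show that $s'>s$. Otherwise $s\varphi_u\ge(1-s)\varphi_t$ on $R$. If $s=0$, this forces $\varphi_t=0$, contrary to (A3). If $s\ne0$, it gives
$$s\,\partial_y\{\varphi(P)\}=s\varphi_u/\sigma+s\varphi_t/\tau\ge\varphi_t/\sigma_s\ge0.$$
Then $H(P(x,\cdot))$ is positive and monotone on $\mathbb R$, which contradicts its integrability.

*Sufficiency.* Let $s\in S$, and choose $s'>s$ with $\inf1/\sigma_{s'}>0$. Put $\tilde P=(u_s,u_{s'})=AP$. The section of the open set $AR$ above $w$ is $\{\tilde b(x)+\tilde a(x)w:x\in\mathcal X\}$, a bounded interval $(g_-(w),g_+(w))$. On this section $H\circ A^{-1}$ is nondecreasing. Denote its supremum by $F(w)$.

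We claim that $F$ is integrable. For $0<r<1$, the function $g=(1-r)g_-+rg_+$ has difference quotients between $\inf\tilde a$ and $\sup\tilde a$. Let $U(w)$ be the first coordinate of $A^{-1}(w,g(w))$. Along a line of slope $\tilde a(x)$, that coordinate has slope $\tilde\sigma(x)/\sigma(x)$. So $U$ is bi-Lipschitz, with $U'\ge c:=\inf\tilde\sigma/\sigma>0$. Therefore
$$\int H(A^{-1}(w,g(w)))\,dw\le\int f(U(w))\,dw\le1/c.$$
The claim follows by monotone convergence as $r\uparrow1$.

Extend $H\circ A^{-1}$ by $0$ below each section and by $F(w)$ above it, right-continuously, and divide by $\int F$. The result is the function $\tilde H$ of a probability law, and (9) holds with $k$ constant. So $s$ occurs. The set $S$ is an interval because its defining conditions are convex in $s$.

(c) Clearly $0\in S$. Suppose that $S$ contains some $s<0$. By (A2), there is $x_1$ with $a(x_1)>a(x_0)$. The level line $u_s=w$ meets the line of $x$ at the point where
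$$u=\frac{w-sb}{1+s(a-1)},\qquad t-u=\frac{(a-1)w}{1+s(a-1)}+O(1).$$
The denominators are positive, and the last coefficient of $w$ increases with $a$. So for large $w$ one passes from the line of $x_0$ to that of $x_1$ by moving in the direction $e_s$. The path lies in a section of $R$, along which $H$ does not decrease. The move takes $u$ to $\lambda u+c$, where $c$ is a constant and $\lambda>1$ because $s<0$.

By (8), it follows that $f(\lambda u+c)\ge(1-o(1))f(u)$ for almost every large $u$. Integrating over $u>r$ gives
$$\lambda^{-1}\,\mathbb P(\epsilon>\lambda r+c)\ge(1-o(1))\,\mathbb P(\epsilon>r)>0,$$
which is impossible for large $r$. Hence $\min S=0$.

An equivalent model has $s\ge0$ and inherits (A2) and (A3) through $A$. Moreover $u=\tilde u_{\tilde s}$ with $\tilde s=-s/(s'-s)$. If that model also has property (8), then $\tilde s\ge0$, and so $s=0$. □

**Proof of Proposition 1.** Put $\tilde u=(u-g_0(z))/g_1(z)$ and $\tilde t=\tilde u+z$. Choose $W>\sup_{\mathcal X\times I}|\tilde u|$. For $|w|\le W$ and $0\le z\le1$, write $U=g_0(z)+g_1(z)w$ and set
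$$\tilde H(w,w+z)=\kappa e^{Bz}H\big(U,\ \bar b(z)+\bar a(z)U\big).$$
For a large constant $B$, this increases in $z$. Extend it by zero for $z<0$ or $|w|>W$, and as a constant in $z$ for $z>1$. Choose $\kappa$ so that $\tilde H$ describes a probability law. Then (9) holds with the bounded function $k=\log\kappa+Bz(x)$. □

### 4.3. Convergence rates

In this subsection, constants depend only on the class. The first three entries of $\mathcal Dw$ in (10) are, up to constant factors, the symmetric gradient of the planar field $(w_0,-w_1)$. Stability therefore follows from the argument for Korn's inequality in $L^2$ (Amrouche, Ciarlet, Gratie, and Kesavan 2006).

We use Nečas's inequality (see Amrouche and Girault 1994). Write $\|\cdot\|_j$ for the $L^2$ Sobolev norm of order $j$ on a ball $D$. For every integer $j$ and every $g$ with $\|g\|_j<\infty$,

$$\|g\|_j\le C(\|g\|_{j-1}+\|\nabla g\|_{j-1}). \tag{17}$$

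**Lemma 3.** *For any two models in $\mathcal P$,*
$$\inf_s\|\tilde u-u_s\|_{L^2(\Omega\times I)}\le C\Delta,\qquad\Delta=\|\log\tilde q-\log q\|_{L^2(\mathcal X\times I)}.$$

*Proof.* *Step 1: charts.* For $x_0\in\Omega$, let $z$ consist of orthonormal coordinates on the kernel of the derivative of $(a,b)$ at $x_0$. That derivative is uniformly Hölder continuous and, by (M2), uniformly of rank two. So $(a,b,z)$ maps a neighbourhood $B\subset\mathcal X$ of $x_0$ onto a ball $D$ of fixed radius, with uniform bi-Lipschitz constants. The set $B$ contains a ball of fixed radius about $x_0$.

*Step 2: a bound on $\mathcal D\tilde u$.* The function $r=\log\tilde q-\log q$ has the form $\tilde\varphi(\tilde P)-\varphi(P)-k(x)$, with $k$ of class $\mathcal C^1$. Hence
$$Vr=(V\tilde u)\tilde\varphi_u(\tilde P)+(V\tilde t)\tilde\varphi_t(\tilde P)-Vk=c(x)\cdot e(x,u).$$
Here $e$ lists $1$, $u$, $u^j\tilde\varphi_u(\tilde P)$ and $u^j\tilde\varphi_t(\tilde P)$ for $j\le2$. The entries of $c$ include the coefficients of $V\tilde u$.

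Fix a smooth cutoff $0\le\chi(y)\le1$, compactly supported in $I$ and equal to one except close to the endpoints. By (M1) and (M2), $\chi$ can be chosen so that $\Gamma(x)=\int\chi\,ee^\top du$ is uniformly positive definite. Then $E=\chi\,\Gamma^{-1}e$ is uniformly bounded and Lipschitz, and $c=\int E\,Vr\,du$. The fields $V$ are divergence free. So for a test function $\omega$ on $D$,
$$\Big|\int_Dc\,\omega\Big|=\Big|\int_D\int r\,V(\omega E)\,du\Big|\le C\Delta\|\omega\|_1.$$
Thus $\|\mathcal D\tilde u\|_{-1}\le C\Delta$.

*Step 3: the local estimate.* Identify $w=w_0+w_1u$ with $(w_0,w_1)$. The observation after (10) gives $\|\nabla^2w\|_{-2}\le C\|\mathcal Dw\|_{-1}$. Applying (17) to $w$ with $j=0$, and to $\nabla w$ with $j=-1$, yields

$$\|w\|_0\le C(\|w\|_{-1}+\|\mathcal Dw\|_{-1}). \tag{18}$$

It follows that the $L^2$ distance from $w$ to $\ker\mathcal D$ is at most $C\|\mathcal Dw\|_{-1}$. Otherwise there would be unit vectors $w^{(l)}$ orthogonal to the kernel with $\|\mathcal Dw^{(l)}\|_{-1}\to0$. By compact embedding, a subsequence converges in $\|\cdot\|_{-1}$, and by (18) it converges in $L^2$. Its limit would be a unit vector both in the kernel and orthogonal to it.

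By (11), some element of $\operatorname{span}\{1,u,t\}$ is therefore within $C\Delta$ of $\tilde u$ in $L^2(B\times I)$.

*Step 4: patching.* Cover $\Omega$ by the charts centred on a fixed fine grid, so that neighbouring charts share a ball of fixed radius. On the product of such a ball with $I$, the norm of
$$c_0+c_1u+c_2t=(c_0+c_2b)+(c_1+c_2a)u$$
is at least a constant times $|(c_0,c_1,c_2)|$, since the variance of $b$ over the ball is bounded below. So the coefficients obtained on neighbouring charts differ by at most $C\Delta$. Hence one triple satisfies
$$\|\tilde u-c_0-c_1u-c_2t\|_{L^2(\Omega\times I)}\le C\Delta.$$
Averaging over $\Omega$ and using (5) gives $|c_0|+|c_1+c_2-1|\le C\Delta$. Take $s=c_2$. □

**Proof of Theorem 3.**

(a) By the entropy bound for Hölder balls (van der Vaart and Wellner 1996, Theorem 2.7.1), the size $N_n$ of the net satisfies
$$\log N_n\le C(\delta_n^{-d/\beta}+\delta_n^{-2/\gamma})\le Cn\delta_n^2.$$

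We follow the argument of Barron and Cover (1991). For each conditional density $q'$ in the net, let $p'$ equal $f^\star q'/q$ on $\mathcal X\times I$ and $f^\star$ elsewhere. This is a probability density, and (7) maximizes its likelihood. Some member $p^\circ$ has $\|\log(p^\circ/f^\star)\|_\infty\le C\delta_n$, so the Kullback–Leibler divergence $\mathrm{KL}(f^\star,p^\circ)$ is at most $C\delta_n^2$.

Write $J(p')=\int\sqrt{p'f^\star}$. Bounding the term of the maximizer $\hat p$ by the sum over the net gives
$$\mathbf E\Big[J(\hat p)^{-n}\prod_i\sqrt{\hat p/f^\star}\,(X_i,Y_i)\Big]\le N_n.$$
Jensen's inequality and the maximizing property then give
$$\mathbf E\{1-J(\hat p)\}\le\mathbf E\{-\log J(\hat p)\}\le n^{-1}\log N_n+\tfrac12\mathrm{KL}(f^\star,p^\circ)\le C\delta_n^2.$$

By (M1) and $\alpha\le1$, the density $f^\star$ is bounded below on $\mathcal X\times I$, and all the functions $\log q'$ are uniformly bounded. Hence $\|\log\hat q-\log q\|^2_{L^2(\mathcal X\times I)}\le C\{1-J(\hat p)\}$. Apply Lemma 3 with the estimate as first model and the truth as second.

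(b) The proof of (a) applies to $\mathcal P_\Lambda$. Let $s$ attain the infimum in (a). Since $\Lambda(\hat u)=\Lambda(u)$, (M3) gives
$$|s|/M\le|s\,\Lambda(\hat t-\hat u)|=|\Lambda(\hat u_s-u)|\le C\|\hat u_s-u\|.$$
So $\|\hat u-u\|\le C\|\hat u_s-u\|$. The coefficients of $u$ as a polynomial in $y$ are $1/\sigma$ and $-m/\sigma$. Under (M1), $m$ and $\sigma$ are Lipschitz functions of these coefficients, which proves (b).

(c) Start from the given model, with $v$ replaced by the uniform density. Divide $\Omega$ into cubes of side $h\asymp n^{-1/(2\beta+d)}$. In cube $j$, place three disjoint smooth bumps of width proportional to $h$ and height $\kappa h^\beta$. Let $g_j$ be a combination of them, with a unit coefficient vector, such that $\int g_j=0$ and $\Lambda(g_j)=0$.

For $\omega_j\in\{0,1\}$, replace $m$ by $m+\sigma\sum_j\omega_jg_j$. This replaces $u$ by $u-\sum_j\omega_jg_j$, and so preserves (5) and (M3). It also preserves (M1) and (M2) when $\kappa$ is small.

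Since $\varphi_u$ is bounded, changing one $\omega_j$ changes $\log f^\star$ by at most $C|g_j(x)|+C\int|g_j|$. The divergence between the two laws of the sample is therefore at most $Cn\int g_j^2\le C\kappa^2$. For small $\kappa$, Assouad's lemma (Tsybakov 2009, Theorem 2.12) bounds the maximal risk for $m$ from below by a constant times $\sum_j\int g_j^2\asymp h^{2\beta}$. □

## 5. Conclusion and discussion

Under the rank condition (A2), the location-scale structure can stand in for both the observation of the truncation variable and its independence from the response. Among positive analytic laws, it identifies the untruncated population unless the error is normal or Student. Without analyticity but under (A3), it identifies $m$ and $\sigma$ up to the one-parameter family (6). A sensitivity analysis over all dependence structures then reduces to varying one number.

The results have limits. The identification of $f$, $v$ and $\alpha$ in Theorem 1 uses analytic continuation, and we claim no rate for these quantities. Nor do we give a rate when the scalar is fixed by the tail condition (8) instead of (M3). The estimator (7) requires known smoothness bounds and is not computationally practical, so we report no simulations. A practical estimator and its limit distribution remain to be found.
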